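\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\mathbf z}
\newcommand{\bx}{\mathbf x}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bh}{\mathbf h}
\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbf r}
\newcommand{\be}{\mathbf e}

\title{Iterative perturbation theory can be exponentially faster than any resummation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative perturbation theory (IPT) computes an eigenpair of $D+\eps\Delta$ by a fixed-point iteration whose $k$th iterate contains $k$ orders of the Rayleigh--Schr\"odinger series. We show that the converse fails by an exponential margin, however the series is resummed. For every large $N$ we construct two complex problems with the same $D$ on which unmodified IPT reaches accuracy $\delta$ in $O(N\log(1/\delta))$ steps. Their eigenvalue and eigenvector series agree through order $e^{cN}$, yet their eigenvectors differ by an absolute constant and their eigenvalues by $c/N$. For the lowest eigenvalue of a real symmetric matrix the same holds with order $e^{c\sqrt N}$. The eigenvalue stays isolated at scale $1/N$ along the real path, and among such problems both exponents are optimal up to constant factors. The bounds are worst-case and concern the series of the given partition.
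\end{abstract}

\section{Introduction}

Does a fixed-point iteration learn anything about an eigenpair that a few more orders of the perturbation series would not reveal? Kenmoe, Kriemann, Smerlak and Zadorin \cite{KKSZ} introduced iterative perturbation theory (IPT) as a replacement for the Rayleigh--Schr\"odinger (RS) series. They proved that $k$ iterations reproduce $k$ orders of the series, and observed on a $2\times2$ matrix that the iteration converges faster and in a larger domain. Smerlak \cite{Smerlak} later reported that a relaxed version converges on problems usually treated by resummation. Neither observation shows that the iteration is the stronger method. A divergent series still determines an isolated eigenpair of a matrix by analytic continuation. In the $2\times2$ example a quadratic approximant recovers the eigenvalue exactly from a handful of terms.

Resummation methods come in two kinds. Scalar methods, such as Pad\'e, Borel and algebraic approximants or conformal maps, use the eigenvalue coefficients \cite{MBL}. Subspace methods, such as eigenvector continuation, apply the Rayleigh--Ritz procedure to the eigenvector coefficients \cite{Frame,Demol}. The latter often work well outside the disk of convergence \cite{SL}, and error bounds near the expansion point are proved in \cite{GS,SZ}.

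Two limitations of resummation are known. Herbst and Simon \cite{HS} found an oscillator whose series vanishes while its energy does not, but that perturbation is unbounded and the energy is not analytic at the origin. It is also well understood that continuing a general bounded analytic function along a narrow channel is exponentially expensive \cite{Trefethen,CD}, and this mechanism underlies our construction. Those bounds do not apply to eigenvalues as they stand. Eigenvalues of matrices are algebraic functions, lowest eigenvalues are concave, and both come with vector data that a method may exploit.

We prove that no use of this structure closes the distance between series and iteration. On suitable matrices, $O(N)$ steps of IPT give an eigenvector more accurate than anything that can be guaranteed from $e^{cN}$ orders of the series. For the lowest eigenvalue of a real symmetric matrix the corresponding order is $e^{c\sqrt N}$. The iteration is exactly that of \cite{KKSZ}, with the same partition as the series and no damping, restart or acceleration. The resummation may be any function of $D$ and of the exact eigenvalue and eigenvector coefficients. In our examples the norms and inverse diagonal gaps are bounded, no level crossing occurs, and the eigenvector stays within $1/3$ of the unperturbed one. They are obtained by weakly coupling many intruder states to the $2\times2$ example of \cite{KKSZ}.

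After fixing notation (Section~\ref{defs}), we prove that IPT converges in the presence of such intruders (Section~\ref{conv}) and then hide them from the series (Section~\ref{contrast}). Section~\ref{opt} shows that both exponents have the best possible dependence on the gap. Section~\ref{large} treats general Hermitian ground states with a gap, where a modified iteration still takes polynomially many steps and resummation can miss the eigenvalue by a fixed fraction of $\|\Delta\|$.

\section{Definitions and notations}\label{defs}

Vectors are set in bold, and $\|\cdot\|$ is the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. A term $O(t^k)$ or $O(\eps^k)$ only indicates an order of vanishing at zero.

A \emph{pencil} is a family $M_\eps=D+\eps\Delta$ of $n\times n$ matrices, where $D$ is diagonal and $D_{jj}\neq D_{11}$ for $j\ne1$. We write $\lambda(\eps)$ for the eigenvalue that starts at $D_{11}$, continued along the real axis while it stays simple. Its eigenvector $\bz(\eps)$ is normalized by $z_1=1$ where this is possible. The RS series are
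\[
\lambda(\eps)=\sum_\ell\eps^\ell\lambda^{[\ell]},\qquad \bz(\eps)=\sum_\ell\eps^\ell\bz^{[\ell]} .
\]
The coefficients are determined recursively by the eigenvalue equation. Consequently, an analytic pair that starts at $(D_{11},\be_1)$, has $z_1=1$, and satisfies this equation up to $O(\eps^{k+1})$ has the RS coefficients through order $k$.

\begin{definition}
The \emph{RS data of order $k$} are $D$ and the $\lambda^{[\ell]},\bz^{[\ell]}$ with $\ell\le k$. A \emph{resummation of order $k$} is any rule that assigns to these data and to $\eps$ an estimate of the eigenpair.
\end{definition}

The recursion expresses $\Delta\bz^{[\ell]}$, $\ell<k$, in terms of the data. The definition therefore includes the Rayleigh--Ritz procedure on the span of these vectors, as well as all the scalar methods above.

IPT starts from $\bz^{(0)}=\be_1$ and iterates
\begin{equation}\label{ipt}
\bz\mapsto\be_1+\eps\,\mathbf g\circ\big(\bz\,(\Delta\bz)_1-\Delta\bz\big),
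\end{equation}
where $g_1=0$, $g_j=(D_{jj}-D_{11})^{-1}$ and $\circ$ is the entrywise product. Its eigenvalue estimate is $(M_\eps\bz^{(j)})_1$. One step, like one RS order, uses one product with $\Delta$.

\begin{definition}
The eigenvalue is \emph{$(\gamma,\beta)$-isolated} on an interval if, for each $\eps$ in it, some circle of radius at most $\beta\gamma$ encloses $\lambda(\eps)$ and no other eigenvalue (counting multiplicity), and the resolvent of $M_\eps$ has norm at most $1/\gamma$ on that circle. A Hermitian pencil has \emph{ground-state gap $\gamma$} on an interval if all other eigenvalues are at least $\lambda(\eps)+\gamma$ there.
\end{definition}

A $(\gamma,\beta)$-isolated lowest eigenvalue of a Hermitian pencil has ground-state gap $\gamma$.

\section{Convergence in the presence of intruder states}\label{conv}

The $2\times2$ example of \cite{KKSZ} has the eigenvalue $\lambda_0=(1-\sqrt{1+4\eps^2})/2$. We parametrize it by $t\in[0,1]$:
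\begin{equation}\label{param}
u=\frac t4,\qquad \eps=\frac u{1-u^2},\qquad \lambda_0=-\eps u,\qquad 1-\lambda_0=\frac1{1-u^2}.
\end{equation}
Thus $\eps$ runs from $0$ to $\eps_*=4/15$, where $\lambda_0=-1/15$. We enlarge the example to
\begin{equation}\label{block}
D=\diag(0,1,P),\qquad
\Delta=-\begin{pmatrix}0&\kappa&\bc^T\\ \kappa&0&0\\ \bb&0&Y+K\end{pmatrix},
\end{equation}
where $P$ and $Y$ are diagonal and $\kappa>0$. The added coordinates are the \emph{intruders}. Put
\[
A=P-\eps Y-\lambda_0I,\qquad T=I-P^{-1}A,\qquad m_j=1-|T_{jj}|,\qquad L=66 .
\]

\subsection{A sufficient condition for convergence}

The norm condition of \cite{KKSZ} makes the RS series converge as well, so it cannot separate the two methods. The following condition involves only one real value of $\eps$.

\begin{theorem}\label{suff}
There is an absolute constant $\eta>0$ with the following property. Let $0\le\eps\le\eps_*$ and $0<\gamma\le1$. Suppose that $\|P^{-1}\|\le L$, that all $m_j\ge\gamma$, and that
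\begin{equation}\label{hyp}
\|A^{-1}\bb\|,\ \|(c_j/m_j)_j\|\le\eta,\qquad
|\kappa^2-1|,\ |\bc^TA^{-1}\bb|,\ \|K\|\le\eta\gamma .
\end{equation}
Then the circle $|\lambda-\lambda_0|=\gamma/(4L)$ encloses exactly one eigenvalue $\lambda_*$ of $M_\eps$, and the resolvent has norm at most $C/\gamma$ on it. The eigenvector $\bz_*$ and the IPT iterates satisfy
\[
\|\bz_*-\be_1\|\le1/3,\qquad \|\bz^{(j)}-\bz_*\|\le Ce^{-\gamma j/4}.
\]
If $\Delta$ is real symmetric, $Y$ is real and $P>0$, then $\lambda_*$ is the lowest eigenvalue.
\end{theorem}

\begin{proof}
Implied constants in this proof do not depend on $\eta$, which is taken small.

\emph{The eigenpair.} We have $|A_{jj}|\ge m_j/L$, so $\|A^{-1}\|\le L/\gamma$ and $\|A^{-1}\bc\|\le L\eta$. For $\lambda=\lambda_0+\nu$ with $|\nu|\le\gamma/(4L)$, set $X=\eps K+\nu I$ and $B=A-X$. Then $\|X\|\le\gamma/(2L)$, and the Neumann series gives
\begin{equation}\label{Bbounds}
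\|B^{-1}\|\le2L/\gamma,\qquad\|B^{-1}\bb\|\le2\eta,\qquad\|\bc^TB^{-1}\|\le2L\eta .
\end{equation}
Moreover $\bc^TB^{-1}\bb=\bc^TA^{-1}\bb+\bc^TA^{-1}XB^{-1}\bb=O(\eta\gamma)$. The Schur complement of $M_\eps-\lambda$ onto the first coordinate is $-\chi$, where
\[
\chi=\lambda+\frac{\eps^2\kappa^2}{1-\lambda}+\eps^2\bc^TB^{-1}\bb
=\nu\Big(1+\frac{\eps^2}{(1-\lambda)(1-\lambda_0)}\Big)+O(\eta\gamma).
\]
The bracket is within $1/10$ of $1$. By Rouch\'e's theorem $\chi$ has exactly one zero $\lambda_*$ in the disk, and $\lambda_*-\lambda_0=O(\eta\gamma)$. On the circle $|\chi|\ge c\gamma$, so block inversion and \eqref{Bbounds} bound the resolvent by $C/\gamma$. The eigenvector is $\bz_*=(1,w_*,\bx_*)$ with
\[
w_*=\frac{\eps\kappa}{1-\lambda_*},\qquad\bx_*=\eps B^{-1}\bb ,
\]
where $B$ is evaluated at $\lambda_*$. Hence $|w_*|,|\kappa w_*|\le0.3$ and $\|\bx_*\|\le\eta$. In the symmetric case $A>0$, and so $B>0$. The trailing block of $M_\eps-\lambda_*$ is then positive definite, and $\lambda_*$ is lowest by interlacing.

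\emph{The iteration.} In the coordinates $\bz=(1,w,\bx)$, the map \eqref{ipt} reads
\[
\lambda=-\eps(\kappa w+\bc^T\bx),\quad w'=\lambda w+\eps\kappa,\quad
\bx'=P^{-1}\big(\lambda\bx+\eps(Y+K)\bx+\eps\bb\big).
\]
Let $d=\kappa(w-w_*)$, $\bh=\bx-\bx_*$ and $\mu=\lambda-\lambda_*=-\eps(d+\bc^T\bh)$. Subtracting the fixed-point equations gives
\begin{equation}\label{err}
d'=\lambda_*d+\mu\kappa w,\qquad \bh'=T\bh+P^{-1}(X_*\bh+\mu\bx),
\end{equation}
where $X_*=\eps K+(\lambda_*-\lambda_0)I$ has norm $O(\eta\gamma)$. Write $e=|d|+|\bc^T\bh|$. Then $|\mu|\le e/3$, and $|d'|\le e/2$ whenever $|d|\le1/2$.

The seminorm $[\bh]=\sum_j|c_jh_j|/m_j$ satisfies
\[
|\bc^T\bh|\le[\bh]\le\eta\|\bh\|,\qquad [T\bh]\le[\bh]-|\bc^T\bh| .
\]
For $V=|d|+\|\bh\|+[\bh]$ and $|d|\le1/2$, equation \eqref{err} therefore gives
\[
V'\le V-\tfrac12e-\gamma\|\bh\|+O(\eta\gamma)\|\bh\|+\tfrac23Le\|\bx\| .
\]
If $V\le1/(8L)$, then $\|\bx\|\le1/(4L)$, and
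\[
V'\le V-\tfrac14e-\tfrac12\gamma\|\bh\|\le(1-\gamma/4)V .
\]
It remains to reach this region. Initially $|d|\le0.3$ and $\|\bh\|\le\eta$. While $|d|\le1/2$ and $\|\bh\|\le1$, equation \eqref{err} gives
\[
|d'|\le(|d|+\eta)/2,\qquad\|\bh'\|\le\|\bh\|+L(\|\bh\|+\eta).
\]
After ten steps, $V\le2^{-10}+O(\eta)\le1/(8L)$.
\end{proof}

The first row of the eigenvalue equation is $\lambda_*+\eps^2\kappa^2/(1-\lambda_*)=-\eps\bc^T\bx_*$, and its left side has derivative within $1/10$ of $1$ on the disk. For two pencils with the same $\kappa$ that satisfy the theorem at $\eps=\eps_*$, it follows that
\begin{equation}\label{compare}
|\tilde\lambda_*-\lambda_*|\asymp|\tilde\bc^T\tilde\bx_*-\bc^T\bx_*| .
\end{equation}

\subsection{An explicit family of intruders}

Fix a small $y>0$ and $\sigma\in\{0,1/20\}$. Call $\xi\in\mathbb C$ \emph{admissible} if $\Im\xi\ge y$ and $|\xi+2|>5/2$. In particular $|\xi|>1/2$. To an admissible point we attach an intruder by setting
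\[
\xi'=\frac{\bar\xi}{1+i\sigma},\quad \zeta=\frac\xi4,\quad\zeta'=\frac{\xi'}4,\qquad
P_{jj}=\frac{\zeta\zeta'}{1+\zeta\zeta'},\quad Y_{jj}=\frac{\zeta+\zeta'}{1+\zeta\zeta'} .
\]
For $\sigma=0$ these entries are real and $P_{jj}>0$. Since $\Re(\zeta\zeta')>0$, we always have $1/L\le|P_{jj}|\le1$ and $|Y_{jj}|\le3$. Substituting \eqref{param} gives the factorization
\begin{equation}\label{factor}
A_{jj}=\frac{(\xi-t)(\xi'-t)}{16(1+\zeta\zeta')(1-u^2)} .
\end{equation}
The intruder thus meets the eigenvalue $\lambda_0$ at $t=\xi$, which may lie at distance $y$ from $[0,1]$. It is nevertheless stable under the iteration.

\begin{lemma}\label{margin}
For admissible $\xi$ and $t\in[0,1]$, we have $m_j\ge|\xi-t|^2/(15|\xi|^2)$. Moreover $m_j\ge\gamma$, where
\[
\gamma=y^2/60\quad(\sigma=0),\qquad\gamma=y/1200\quad(\sigma=1/20).
\]
\end{lemma}

\begin{proof}
Let $a=t/\xi$. By \eqref{factor}, $T_{jj}=1-q/(1-u^2)$, where
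\[
q=(1-a)\big(1-(1+i\sigma)\bar a\big),\qquad \Re q=|1-a|^2+\sigma t\,\frac{\Im\xi}{|\xi|^2}.
\]
The point $1/\xi$, and hence $a$, lies in the disk with diameter $[-2/9,2]$. So $|1-a|\le11/9$ and $|a|\le2$, which gives
\[
|q|^2\le(11/9+1/10)^2|1-a|^2\le\tfrac74\Re q .
\]
Since $1-u^2\ge15/16$, we obtain $|T_{jj}|^2\le1-\frac2{15}\Re q$, and so $m_j\ge\Re q/15$. This proves the first claim, and also the second when $|1-a|\ge1/2$. Otherwise $t/|\xi|>1/2$ and $|\xi|<2$, so $\Re q\ge y^2/4+\sigma y/4$.
\end{proof}

\section{Contrast with Rayleigh--Schr\"odinger perturbation theory}\label{contrast}

\begin{theorem}\label{main}
Let $N$ be sufficiently large, and let
\[
\text{\rm(S)}\quad k=\big\lfloor\tfrac18e^{\sqrt N/24}\big\rfloor
\qquad\text{or}\qquad
\text{\rm(G)}\quad k=\big\lfloor\tfrac18e^{N/24}\big\rfloor .
\]
There are pencils $D+\eps\Delta$ and $D+\eps\tilde\Delta$ of size at most $7k$, with $\|D\|\le1$, $\|\Delta\|,\|\tilde\Delta\|\le4$ and $|D_{jj}-D_{11}|\ge1/66$ for $j\neq1$, which have the following properties.
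\begin{enumerate}
\item For each pencil the eigenvalue is $(c/N,C)$-isolated on $[0,\eps_*]$. On this interval $\|\bz(\eps)-\be_1\|\le1/3$, and the IPT iterates satisfy
\[
\|\bz^{(j)}-\bz(\eps)\|\le Ce^{-cj/N}.
\]
\item The two pencils have the same RS data of order $k$. Through this order their eigenvalue coefficients are those of $(1-\sqrt{1+4\eps^2})/2$.
\item At $\eps=\eps_*$ we have $\|\bz-\tilde\bz\|\ge c$ and $|\lambda-\tilde\lambda|\ge c/N$.
\end{enumerate}
In case {\rm(S)} the matrices are real symmetric and the eigenvalue is the lowest one. In case {\rm(G)} they are complex.
\end{theorem}

\begin{proof}
Take $(y,\sigma)=(N^{-1/2},0)$ in case (S) and $(y,\sigma)=(1/N,1/20)$ in case (G). The number $\gamma$ of Lemma~\ref{margin} then satisfies $\gamma\asymp1/N$.

Lemma~\ref{nodes} in Appendix~\ref{appA} supplies at most $3k$ admissible points $\xi_j$, weights $\omega_j>0$ and complex numbers $v_j$. For real $t$, put
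\begin{equation}\label{QSH}
\begin{gathered}
Q_j(t)=\frac{\xi_j-\xi_j'}{(\xi_j-t)(\xi_j'-t)},\\
S(t)=\frac1\pi\sum_j\omega_j\frac{\Im\xi_j}{|\xi_j-t|^2},\qquad
H(t)=\frac1\pi\sum_j\omega_j\Im\big(v_jQ_j(t)\big).
\end{gathered}
\end{equation}
The lemma states that
\begin{gather}
S(t)=1+O(t^k),\qquad S(1)=1,\qquad S\le4\ \text{on }[0,1],\label{N1}\\
H(t)=O(t^k),\qquad H(1)\ge1/2,\label{N2}\\
\sum_j\omega_j|v_j|^2\le Cy,\quad \sum_j\omega_j|v_j|^2\Im\xi_j\le Cy^2,\quad
\sum_j\frac{\omega_j}{|\xi_j-1|^4}\ge\frac c{y^3}.\label{N3}
\end{gather}
Let $\eta$ be as in Theorem~\ref{suff}, and let $\theta=\theta_0\gamma$ for a sufficiently small absolute constant $\theta_0$. Both pencils will have the form \eqref{block}, with the same $P,Y,\kappa,\bb$. We compare both with the trial pair
\[
\lambda_0,\qquad\bz_0=(1,\kappa u,\bx),\qquad\bx=\eps A^{-1}\bb .
\]
When $K=0$, this pair satisfies every row of the eigenvalue equation except possibly the first.

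\emph{Case} (S). Use one intruder for each $\xi_j$, and set
\[
r_j=\Big(\frac{\omega_j\Im\xi_j}{\pi(1+|\zeta_j|^2)}\Big)^{1/2},\qquad
b_j=c_j=\frac{\sqrt\theta\,r_j}4,\qquad\kappa^2=1-\theta .
\]
Let $\bv_0=(2r_j\Re v_j)_j$. By \eqref{factor} and the identity $Q_j=2i\,\Im\xi_j/|\xi_j-t|^2$,
\begin{equation}\label{symid}
\bb^T\bx=\theta uS(t),\qquad \bv_0^T\bx=\sqrt\theta\,tH(t).
\end{equation}
By \eqref{N3}, $\|\bv_0\|\le Cy$. Since $\sqrt\theta\asymp y$, the unit vector $\bv=\bv_0/\|\bv_0\|$ satisfies $\bv^T\bx\ge c$ at $t=1$. The first pencil has $K=0$, and the second has $K=\eta\gamma\,\bv\bv^T$.

We have $b_j^2|\xi_j|^2\le\theta\omega_j\Im\xi_j/\pi$, so Lemma~\ref{margin} gives
\[
\sum_jb_j^2/m_j\le15\theta S(t)\le60\theta .
\]
Together with $m_j\ge\gamma$ and $A_{jj}\ge m_j/L$, this implies \eqref{hyp} for both pencils and all $t\in[0,1]$, once $\theta_0$ is small. The eigenvalue given by Theorem~\ref{suff} is continuous in $\eps$ and starts at $0$, so it is $\lambda(\eps)$. This proves property 1, and shows that the eigenvalue is lowest.

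By \eqref{symid}, the trial pair has residual $\eps u\theta(1-S(t))$ in the first row. For the second pencil there is also the residual $-\eps K\bx$. Both are $O(\eps^{k+1})$ by \eqref{N1} and \eqref{N2}, which proves property 2.

At $t=1$ the trial pair is exact for the first pencil, because $S(1)=1$. Using it as a test vector for the second gives
\[
\nu:=\tilde\lambda-\lambda\le-\eps_*\eta\gamma\,\frac{(\bv^T\bx)^2}{\|\bz_0\|^2}\le-c\gamma .
\]
Let $\bh=\tilde\bx-\bx$. Then $A\bh=(\eps_*K+\nu I)\tilde\bx$, so $\bh^TA\bh\le C\gamma\|\bh\|$. By \eqref{compare} and the Cauchy--Schwarz inequality,
\[
c\gamma\le|\bb^T\bh|\le(\bb^TA^{-1}\bb)^{1/2}(\bh^TA\bh)^{1/2}\le C\gamma\|\bh\|^{1/2}.
\]
Thus $\|\bh\|\ge c$, which proves property 3.

\emph{Case} (G). Let $\kappa=1$ and $K=0$. For each $\xi_j$ use its intruder with
\[
b_j=\frac{\sqrt{\theta\omega_j}\,(\xi_j-\xi_j')}{4(1+\zeta_j\zeta_j')},
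\]
and a second intruder with the complex conjugate values of $P_{jj},Y_{jj},b_j$. Conjugation does not change $m_j$. By \eqref{factor}, the entries of $\bx$ are $t\sqrt{\theta\omega_j}\,Q_j(t)$ and their conjugates. Let $\bv_0$ have the corresponding entries $\sqrt{\omega_j}\,v_j$ and $-\sqrt{\omega_j}\,\bar v_j$. Then
\[
\bv_0^T\bx=2\pi i\sqrt\theta\,tH(t),\qquad\|\bv_0\|\le C\sqrt y .
\]
Since $\theta\asymp y$, the unit vector $\bv=\bv_0/\|\bv_0\|$ satisfies $|\bv^T\bx|\ge c$ at $t=1$. The first pencil has $\bc=0$, and the second has $\tilde\bc=\eta\gamma\bv$.

The angle between $\xi'_j$ and the positive real axis is at least $\arctan\sigma$, and $|\xi_j'|/|\xi_j|$ is a constant less than $1$. Hence $|\xi_j'-t|\asymp|\xi_j|\asymp|\xi_j-\xi_j'|$, and therefore
\begin{equation}\label{Qsize}
|Q_j(t)|\asymp|\xi_j-t|^{-1},\qquad|A_{jj}|\le C|\xi_j-t| .
\end{equation}
As $\Im\xi_j\ge y$, we get $\|A^{-1}\bb\|^2\le C\theta S(t)/y\le C\theta_0$. So \eqref{hyp} holds for both pencils, and property 1 follows as before. The trial pair is exact for the first pencil. For the second its only residual is $-\eps\tilde\bc^T\bx=O(\eps^{k+1})$, which proves property 2.

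At $t=1$ let $\nu=\tilde\lambda-\lambda$ and $B=A-\nu I$, so that $\tilde\bx-\bx=\nu B^{-1}\bx$. By \eqref{compare} and \eqref{Bbounds},
\[
c\gamma\le|\tilde\bc^T\bx|\le|\tilde\bc^T\tilde\bx|+|\nu|\,|\tilde\bc^TB^{-1}\bx|\le C|\nu| .
\]
Finally $|B_{jj}|\le2|A_{jj}|$, so \eqref{Qsize} and \eqref{N3} give
\[
\|\tilde\bx-\bx\|^2\ge c\gamma^2\theta\sum_j\omega_j|\xi_j-1|^{-4}\ge c .
\]
This proves property 3. In both cases the norm bounds follow from $\|Y\|\le3$ and the smallness of $\bb$, $\bc$ and $K$.
\end{proof}

\begin{corollary}
At $\eps=\eps_*$, every resummation of order $k$ has eigenvector error at least $c$ on one of the two pencils, and eigenvalue error at least $c/N$ on one of them. On both, IPT computes the eigenpair to accuracy $\delta\le1/2$ in $O(N\log(1/\delta))$ steps.
\end{corollary}

\begin{proof}
The resummation returns the same answer for both pencils, so the first claim follows from property 3. The second is property 1.
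\end{proof}

The eigenvalue coefficients give no sign of the failure. The value $\eps_*=4/15$ lies inside the disk $|\eps|<1/2$ where the series of the $2\times2$ example converges. The partial sums for the second pencil therefore approach $-1/15$ geometrically through all $k$ orders, while its eigenvalue is at least $c/N$ away. The iteration is not bound in this way, since its $j$th iterate is a polynomial in $\eps$ of degree up to $2^j-1$ \cite{Smerlak}.

\section{Optimality}\label{opt}

We now show that the exponents $N$ and $\sqrt N$ cannot be increased for eigenvalues isolated at scale $1/N$. The method is the classical combination of Riesz projectors \cite{Kato} with the Schwarz lemma. The square root comes from the concavity of the lowest eigenvalue, as it does in the bound of \cite{CXS} on the length of a ground-state path. We rescale so that the interval is $[0,1]$.

\begin{proposition}\label{upper}
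Consider two pencils with $\|\Delta\|,\|\tilde\Delta\|\le1$, and let $\gamma\le1\le\beta$. Suppose that on $[0,1]$ either
\begin{enumerate}
\item[\rm(G)] both eigenvalues are $(\gamma,\beta)$-isolated, and put $\Lambda=2/\gamma$; or
\item[\rm(S)] both pencils are Hermitian with ground-state gap $\gamma$, and put $\Lambda=C/\sqrt\gamma$, $\beta=5$.
\end{enumerate}
If their eigenvalue coefficients agree through order $k$, then
\[
|\lambda(1)-\tilde\lambda(1)|\le C\beta^2\exp(-ke^{-2\Lambda}).
\]
If their eigenvector coefficients agree through order $k$, the sine of the angle between their eigenvectors at $\eps=1$ obeys the same bound.
\end{proposition}

\begin{proof}
We first find bounded radii $\rho(s)$ with $\int_0^1ds/\rho(s)\le\Lambda$ such that the spectral projectors $\Pi,\tilde\Pi$ extend holomorphically to $|\eps-s|<\rho(s)$, with norm at most $2\beta$. In case (G) the Neumann series gives this with $\rho=\gamma/2$.

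In case (S), the lowest eigenvalues $\lambda,\tilde\lambda$ are concave and $1$-Lipschitz on $\mathbb R$. So $\mu=-\lambda''-\tilde\lambda''$ is a positive measure of mass at most $4$. Let
\[
m(s)=\max\Big(1,\ \sup_{r>0}\frac{\mu([s-r,s+r])}{2r}\Big).
\]
This is finite on $[0,1]$, where the eigenvalues are smooth. The Hardy--Littlewood inequality $|\{m>a\}|\le C/a$, valid for $a\ge1$, gives $\int_0^1\sqrt m\le C$. Put $r=\sqrt{\gamma/(5m(s))}$ and $\rho(s)=r/2$. Then $\int_0^1ds/\rho\le C/\sqrt\gamma$, and
\[
\lambda(s)-\tfrac12\big(\lambda(s-r)+\lambda(s+r)\big)\le\tfrac r2\,\mu([s-r,s+r])\le\gamma/5 .
\]

Let $\ell$ be the affine function that equals $\lambda$ at $s\pm r$, and write
\[
M_{s+\tau r}-\ell(s+\tau r)I=K_0+\tau K_1 .
\]
Since $K_0\pm K_1\ge0$, we have $K_1=K_0^{1/2}XK_0^{1/2}$ with $\|X\|\le1$. One eigenvalue of $K_0$ lies in $[0,\gamma/5]$ and the others are at least $\gamma$. For $|z|=\gamma/3$, the resolvent $R=(K_0-z)^{-1}$ thus satisfies $\|R\|\le15/(2\gamma)$ and $\|K_0R\|\le3/2$. For $|\tau|\le1/2$,
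\[
(K_0+\tau K_1-z)^{-1}=R-\tau RK_0^{1/2}X(I+\tau K_0RX)^{-1}K_0^{1/2}R
\]
has norm at most $4\|R\|$. Integrating over the circle gives $\|\Pi\|\le10$. The same argument applies to $\tilde\Pi$.

In both cases let $\Omega$ be the union of the disks. It is simply connected. The local extensions agree on overlaps, because they agree at the points of $[0,1]$. Let $\phi$ map $\Omega$ conformally onto the unit disk, with $\phi(0)=0$. The Schwarz--Pick inequality gives $|\phi'|/(1-|\phi|^2)\le1/\rho$ on $[0,1]$. Hence
\[
|\phi|\le\tanh\Lambda\le\exp(-e^{-2\Lambda})\qquad\text{on }[0,1].
\]
A holomorphic $f=O(\eps^k)$ on $\Omega$ satisfies $\|f\|\le|\phi|^k\sup_\Omega\|f\|$. For the first claim, apply this to $\lambda'-\tilde\lambda'=\tr(\Delta\Pi)-\tr(\tilde\Delta\tilde\Pi)$ and integrate over $[0,1]$. For the second, apply it to $(I-\tilde\Pi)\Pi$.
\end{proof}

\section{Larger perturbations}\label{large}

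A ground-state gap alone does not make IPT converge. Among the remedies suggested in \cite{KKSZ} are a different diagonal, a different chart and a gradual increase of $\eps$. Combining them leads to
\begin{equation}\label{ramp}
\bz\mapsto\bz-G(M_\eps-\rho I)\bz,\qquad G=\big(D+(2-D_{11})I\big)^{-1},
\end{equation}
where $\rho$ is the Rayleigh quotient of $\bz$. This is a preconditioned inverse iteration, and the following estimate is a simple variant of the standard ones \cite{KN}.

\begin{proposition}\label{ramped}
Let a Hermitian pencil with $\|\Delta\|\le1$ have ground-state gap $\gamma\le1$ on $[0,1]$. Start from $\be_1$, and at step $j$ apply \eqref{ramp} with $\eps=\min(1,j\gamma^2/100)$. After $\lceil100/\gamma^2\rceil+j$ steps, $\rho-\lambda(1)\le\gamma e^{-\gamma j/25}$.
\end{proposition}

\begin{proof}
Since $|\lambda-D_{11}|\le1$, we have $M_\eps-\lambda\le G^{-1}\le M_\eps-\lambda+4$. Normalize $\bz$, and suppose that $0<e=\rho-\lambda\le\gamma/2$. Let $\br=(M_\eps-\rho)\bz$ and $q=\br^*G\br$, and let $\bv$ be the component of $\bz$ orthogonal to the ground state. Then
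\[
\|\bv\|^2\le e/\gamma,\qquad\bv^*\br=e(1-\|\bv\|^2)\ge e/2,\qquad\bv^*G^{-1}\bv\le5e/\gamma .
\]
The Cauchy--Schwarz inequality gives $q\ge\gamma e/20$. The new vector satisfies $\bz'^*(M_\eps-\rho)\bz'\le-q$ and $\|\bz'\|\le1+\sqrt{q/2}$. Since $q/(1+\sqrt{q/2})^2$ increases with $q$, we obtain $e'\le(1-\gamma/25)e$. Increasing $\eps$ by $\gamma^2/100$ increases $e$ by at most $\gamma^2/50$. So $e\le\gamma/2$ at every step, and the claim follows.
\end{proof}

On this class of problems the failure of resummation can be complete.

\begin{theorem}\label{total}
For every sufficiently small $\gamma$ there are two real symmetric pencils, with $\|D\|,\|\Delta\|,\|\tilde\Delta\|\le1$ and ground-state gap $\gamma$ on $[0,1]$, that have the same RS data of order $\lfloor e^{c/\sqrt\gamma}\rfloor$. At $\eps=1$ their eigenvalues differ by at least $c$, and their unit eigenvectors have inner product of modulus at most $C\sqrt\gamma$.
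\end{theorem}

The proof is in Appendix~\ref{appB}. We do not claim that the unmodified map \eqref{ipt} converges on these pencils.

\section{Discussion}

IPT can be exponentially more efficient than every method that reads only the RS coefficients of the same partition. The obstruction is a lack of information, so it persists in exact arithmetic and with unlimited computation. It is produced by many weakly coupled levels that come close to the eigenvalue one after another without crossing it.

Theorem~\ref{main} is a worst-case statement with small, unoptimized constants, and it leaves several questions open. Its perturbations have a nonzero diagonal, and we have not proved a separation for the partition in which $D$ is the diagonal of the full matrix. Its eigenvalue error is of the order of the gap, and we do not know whether the constant error of Theorem~\ref{total} is compatible with the convergence of unmodified IPT. Acceleration may reduce the $O(N)$ steps of case (S) to $O(\sqrt N)$, which would make the separation fully exponential for symmetric matrices too. Finally, it remains to be seen whether local many-body Hamiltonians can hide their ground states from the series in the same way.

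\appendix

\section{An additional lemma for Section~\ref{contrast}}\label{appA}

We use the Richter--Tchakaloff theorem \cite{BT} in the following form. Given $r$ real integrable functions on $\mathbb R$, there is a quadrature rule with positive weights and at most $r+1$ nodes that integrates all of them exactly. (This follows from the case of a probability measure on dividing by a positive density.)

\begin{lemma}\label{nodes}
Let $y>0$ be sufficiently small, $\sigma\in\{0,1/20\}$ and $k=\lfloor\frac18e^{1/(24y)}\rfloor$. There are at most $3k$ admissible points $\xi_j$, weights $\omega_j>0$ and numbers $v_j\in\mathbb C$ for which \eqref{N1}--\eqref{N3} hold, in the notation \eqref{QSH}.
\end{lemma}

\begin{proof}
We prove the statements with integrals in place of sums, and then discretize.

\emph{A curve.} The Joukowski map
\[
\Phi(\xi)=\xi+\frac{25}{4(\xi+2)}
\]
takes $\{\Im\xi>0,\ |\xi+2|>5/2\}$ conformally onto the upper half-plane. Define $\xi(s)=\Phi^{-1}(s+iy)$ for $\Im s\ge0$. Its values are admissible, and $\xi(s)-s$ is bounded. Let $\Gamma$ be the image of the real line. On $\Gamma$,
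\[
|\Phi'(\xi)|\ge1-\frac{25}{4|\xi+2|^2}=\frac y{\Im\xi},\qquad y\le\Im\xi\le3 .
\]
Hence $|\Phi'|\ge y/3$ on all of $\Gamma$. Where $\Re\xi\ge3/4$ the middle expression exceeds $1/6$, so there $|\Phi'|\ge1/6$ and $\Im\xi\le6y$. Since $|1-\Phi'|<1$, we also have $d(\Re\xi)/ds=\Re(1/\Phi')>1/2$. In particular $\Gamma$ is a graph over the real axis.

For $t\in[0,1]$, the function $1/(t-\xi(s))$ is holomorphic for $\Im s\ge0$ and equals $-1/s+O(|s|^{-2})$ at infinity. Closing the contour with a large semicircle and taking imaginary parts gives
\begin{equation}\label{one}
\frac1\pi\int_{\mathbb R}\frac{\Im\xi(s)}{|\xi(s)-t|^2}\,ds=1 .
\end{equation}

\emph{A function that is flat at the origin.} Let $\Omega$ be the closed region between $\Gamma$ and its mirror image in the real axis. For $t\in\Omega$ put
\[
\delta=e^{-1/(24y)},\qquad h=e^{(t-1)/(6y)},\qquad
F(t)=\Big(\frac{h-\delta^4}{h+3\delta}\Big)^k\frac{4h}{(1+h)^2}.
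\]
If $\Re t\le3/4$, then $|h|\le\delta$. If $\Re t\ge3/4$, then $|\Im t|\le6y$ and so $\Re h>0$. In either case the bracket has modulus at most $1$. Thus $F$ is holomorphic on $\Omega$, real on the real axis, and
\begin{equation}\label{Fdecay}
|F(t)|\le Ce^{-|\Re t-1|/(6y)} .
\end{equation}
Since $h=\delta^4$ at $t=0$, we have $F=O(t^k)$. Also $F(1)\ge(1-4\delta)^k\ge1/2$.

\emph{Its integral representation.} Let $f(s)=F(\xi(s))/\Phi'(\xi(s))$ for real $s$. Cauchy's formula on $\Omega$ gives
\[
F(t)=\frac1\pi\Im\int_{\mathbb R}\frac{f(s)}{t-\xi(s)}\,ds\qquad(0\le t\le1).
\]
Split $f=f_1+f_2$, where $f_1$ is the restriction to $\{\Re\xi\ge7/8\}$. From \eqref{Fdecay}, the bounds on $\Phi'$ and $ds\le2\,d(\Re\xi)$, we get
\[
\|f_1\|_{L^1}\le Cy,\qquad\|f_1\|_{L^2}^2\le Cy,\qquad\|f_2\|_{L^2}\le Cy^{-1}e^{-1/(48y)}\le Cy .
\]

Let $H^2_+$ and $H^2_-$ be the Hardy spaces of the upper and lower half-planes, and let $v$ be the orthogonal projection of $f$ onto $H^2_-$. The product of two functions in the same Hardy space has integral zero. Now $f-v$ and $1/(\xi-t)$ belong to $H^2_+$. Also $1/(\xi'-t)\in H^2_-$, because its conjugate $(\xi(s)/(1-i\sigma)-t)^{-1}$ is holomorphic for $\Im s\ge0$ and is $O(1/|s|)$ at infinity. With $Q=(\xi'-t)^{-1}-(\xi-t)^{-1}$, we conclude that
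\begin{equation}\label{Frep}
F(t)=\frac1\pi\int_{\mathbb R}\Im\big(v(s)Q(s,t)\big)\,ds\qquad(0\le t\le1).
\end{equation}

\emph{Norms.} We have $\int|v|^2\le\int|f|^2\le Cy$. So the half-line $\{\Re\xi\ge3/4\}$ contributes at most $Cy^2$ to $\int|v|^2\Im\xi$. The complementary half-line is at distance at least $1/48$ from the support of $f_1$, measured in $s$. On it the projection of $f_1$ is a Cauchy integral, bounded by $\|f_1\|_{L^1}$ divided by the distance to that support. Together with the bound on $f_2$, this shows that $v$ has $L^2$ norm at most $Cy$ there. Hence $\int|v|^2\Im\xi\le Cy^2$.

The arc $1\le\Re\xi\le1+y$ has $s$-length at least $y/6$ and lies within $7y$ of $1$. Therefore $\int|\xi-1|^{-4}ds\ge cy^{-3}$.

\emph{Discretization.} Take a grid in $[0,1]$ of mesh at most $y$ that contains both endpoints. Apply the Richter--Tchakaloff theorem to the following integrable functions of $s$:
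\begin{itemize}
\item the Taylor coefficients at $t=0$, of order less than $k$, of the integrands in \eqref{one} and \eqref{Frep};
\item the integrand in \eqref{one} at each grid point, and that in \eqref{Frep} at $t=1$;
\item $|v|^2$, $|v|^2\Im\xi$ and $|\xi-1|^{-4}$.
\end{itemize}
For small $y$ this gives at most $3k$ nodes $s_j$, with weights $\omega_j$. Put $\xi_j=\xi(s_j)$ and $v_j=v(s_j)$. Since $|\xi|>1/2$, the identities \eqref{one} and \eqref{Frep} may be expanded at $t=0$ under the integral sign. This gives every claim except $S\le4$. For that, let $t'$ be a grid point within $y$ of $t$. Then $|\xi_j-t'|\le2|\xi_j-t|$, so $S(t)\le4S(t')=4$.
\end{proof}

\section{Proof of Theorem~\ref{total}}\label{appB}

The starting point is a bound state in a constant vector potential, the model whose complex continuation was studied in \cite{HN}. On real $L^2(\mathbb R)$, let $U$ be the Fourier multiplier with symbol $2\sech^2p$, so that $0\le U\le2$. The Fourier transform turns $x^2-U$ into the P\"oschl--Teller operator $-d^2/dp^2-2\sech^2p$. Its spectrum is $\{-1\}\cup[0,\infty)$, and the eigenvalue $-1$ is simple, with eigenfunction $\sech p$ \cite{PT}. Hence $(x-a)^2-U$ has the same spectrum, with ground state
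\[
\psi_a(x)=\sech\big(\pi(x-a)/2\big).
\]

Let $r=\tanh(\pi x/2)$ and $W_j=\{q(r)\psi_0:\deg q\le j\}$. This space contains the derivatives of $\psi_0$ through order $j$. We have $\psi_0^2\,dx=(2/\pi)\,dr$, and expansion in Legendre polynomials gives $\max_{[-1,1]}q^2\le\frac12(j+1)^2\int_{-1}^1q^2$. So every unit vector $w\in W_j$ satisfies
\begin{equation}\label{loc}
|w(x)|\le(j+1)\psi_0(x).
\end{equation}

\emph{The pencils.} For large $R$ put
\[
k=\lfloor e^{R/2}\rfloor,\qquad n=\lceil e^{5R}\rceil,\qquad g(x)=\tfrac15(x-R/2)_+^2 .
\]
Let $J$ be the orthogonal projection onto $W_k$. Define $D,\Delta,\tilde\Delta$ as the compressions to $W_n$ of
\[
x^2-U,\qquad-2Rx,\qquad-2Rx-(I-J)g(I-J),
\]
written in an orthonormal eigenbasis of $D$ that starts with a multiple of $\psi_0$. Splitting at $|x|=4R$ and using \eqref{loc} shows that all three norms are at most $C_0R^2$, for an absolute $C_0$.

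Expand the identity
\[
(x^2-2\eps Rx-U)\psi_{\eps R}=-(1+\eps^2R^2)\psi_{\eps R}
\]
in powers of $\eps$. The vector coefficients through order $k$ lie in $W_k$, on which $\tilde\Delta=\Delta$. They therefore solve the eigenvalue equations of both pencils through order $k$. After division by the first coordinate, this shows that the RS data of order $k$ coincide.

\emph{The gap.} By \eqref{loc}, $\|gJ\|\le Cke^{-\pi R/4}=o(1)$ as $R\to\infty$. Up to $o(1)$ in norm, each pencil is thus the compression of $V-U$, where
\[
V=x^2-2\eps Rx\qquad\text{or}\qquad V=x^2-2\eps Rx-\eps g .
\]
For $\eps\in[0,1]$ we have $8/5\le V''\le2$, and $V$ attains its minimum $V_0$ at a point $a\in[0,9R/8]$. Hence
\begin{equation}\label{sandwich}
V_0+\tfrac45\big((x-a)^2-U\big)-\tfrac25\ \le\ V-U\ \le\ V_0+(x-a)^2-U .
\end{equation}
By the min--max principle, the second eigenvalue of the compression is at least $V_0-2/5$.

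For the first eigenvalue, put $b=\pi a/2$ and write $\psi_a=\psi_0/(\cosh b-r\sinh b)$. Truncating the geometric series gives
\[
\psi_a\big(1-(r\tanh b)^{n+1}\big)\in W_n .
\]
Since $\tanh b\le1-e^{-4R}$, the pointwise relative error is at most $\exp(-e^R)$. With this test function, \eqref{sandwich} shows that the lowest eigenvalue is at most $V_0-1+o(1)$. The gap is therefore at least $1/2$ for large $R$, uniformly in $\eps$. The lowest eigenvalue is also at least $V_0-2-o(1)$.

\emph{The endpoint.} At $\eps=1$, the pair $(a,V_0)$ equals $(R,-R^2)$ for the first pencil and $(9R/8,-17R^2/16)$ for the second. The eigenvalues thus differ by $R^2/16+O(1)$. Each unit ground state $w$ satisfies $\frac45\|(x-a)w\|^2-2\le-1+o(1)$, so $\|(x-a)w\|\le3/2$. It follows that
\[
\tfrac R8\,|\langle w,\tilde w\rangle|\le\|(x-R)w\|+\|(x-9R/8)\tilde w\|\le3 .
\]
Dividing the matrices by $C_0R^2$ and choosing $R=(2C_0\gamma)^{-1/2}$ completes the proof. \qed

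\end{document}
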